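# Satisfying the interpolatory $\mathcal H_2$-optimality conditions is CLS-hard for systems with one quadratic output or many linear outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for $\mathcal H_2$-optimal model reduction usually give up global optimality and look for any reduced model that satisfies the interpolatory first-order conditions. We show that this task has no polynomial-time algorithm, unless every problem in the continuous local search class CLS has one. The results concern single-input systems of order $n$ with either one positive definite quadratic output or $n$ linear outputs. Reduced models are stable and reachable, and their order is part of the input.

There are three contributions. First, we embed a class of quartic polynomials into the $\mathcal H_2$ error so that *every* stationary reduced model of the prescribed order reveals an almost critical point of the polynomial. Second, we deduce that for each fixed $\alpha>0$ it is CLS-hard to locate the interpolation points of any one stationary model to within $n^{-\alpha}$. Third, we prove that the same task for locally optimal models is PLS-hard. These worst-case results apply to the iterative rational Krylov algorithm, to its quadratic-output extension, and to any other method with the same aim. The case of one input and one linear output remains open.

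## 1. Introduction

Large state-space models are routinely replaced by small surrogates before they are used for simulation, design or control. We consider asymptotically stable *linear quadratic-output* (LQO) systems with one input,

$$
\mathcal G:\quad \dot x=Ax+bu,\qquad y=Cx+M(x\otimes x),\qquad x(t)\in\mathbb R^n. \tag{1.1}
$$

Quadratic outputs describe energies, variances and costs. When $M=0$, (1.1) is a linear time-invariant (LTI) system. A *reduced-order model* (ROM) has the same form,

$$
\widetilde{\mathcal G}:\quad \dot{\tilde x}=\tilde A\tilde x+\tilde bu,\qquad \tilde y=\tilde C\tilde x+\tilde M(\tilde x\otimes\tilde x),\qquad \tilde x(t)\in\mathbb R^r, \tag{1.2}
$$

and should make $\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}$ small.

For LTI systems, a minimizer with simple poles interpolates the full model at the negatives of those poles [10, 15]. The iterative rational Krylov algorithm (IRKA) [10] searches for such an interpolant. For LQO systems, the $\mathcal H_2$ norm is developed in [4] and Gramian-based optimality conditions in [19]. Reiter, Gosea, Pontes Duff and Gugercin [18] derived the interpolatory conditions and the corresponding iteration, LQO-IRKA. They aim at the first-order conditions because the global problem is nonconvex. They report slow convergence for many inputs or outputs and leave its analysis open.

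Much work has gone into reaching the first-order conditions reliably. Local convergence of IRKA is known for state-space-symmetric systems [8]. Trust-region and Riemannian methods enforce descent [3, 16, 22]. Stationary points have also been studied topologically [2] and counted algebraically [14]. Global $\mathcal H_\infty$ approximation was recently shown to be NP-hard [23], but hardness of a global problem says nothing about finding one stationary point. This leaves a basic question: can *some* algorithm always find a model that satisfies the $\mathcal H_2$-optimality conditions in polynomial time?

The appropriate complexity classes are those of local search, PLS [13] and CLS [5, 6]. Hardness is known for stationary points of functions given by circuits [6, 11] and for Karush–Kuhn–Tucker (KKT) points of polynomials on a box [1, 7]. These results do not transfer directly. The $\mathcal H_2$ error is a very special function, and its domain is open, so no constraint is ever active. Moreover, a single easily found saddle point anywhere in that domain would defeat a reduction.

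We answer the question in the negative, assuming that CLS is not solvable in polynomial time. To our knowledge, this is the first hardness result for the first-order conditions. Section 2 collects the background. In Section 3, Theorem 3.2 constructs systems all of whose stationary ROMs of a given order encode almost critical points of a prescribed quartic. In Section 4, Proposition 4.1 encodes box-constrained quadratic programs in such quartics. Theorem 4.2, the principal result, then gives CLS-hardness for stationary ROMs and PLS-hardness for locally optimal ROMs. It covers one quadratic output and $n$ linear outputs, with $r$ part of the input. Section 5 concludes, and the longer proofs are in the appendices.

## 2. Mathematical background and preliminaries

We write $\|\cdot\|$ for the spectral or Hilbert space norm and $\|\cdot\|_F$ for the Frobenius norm. For a polynomial or Laurent series, $\|\cdot\|_1$ is the sum of the moduli of its coefficients.

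### 2.1. The optimality conditions for one input

The transfer functions of (1.1) are

$$
G_1(s)=C(sI-A)^{-1}b,\qquad G_2(s_1,s_2)=M\big((s_1I-A)^{-1}b\otimes(s_2I-A)^{-1}b\big),
$$

with each quadratic form taken symmetric. The squared $\mathcal H_2$ norm of the system is the sum of the squared Hardy norms of $G_1$ and $G_2$.

Throughout, a **ROM of order $r$** is a real system (1.2) with $\tilde A$ Hurwitz and $(\tilde A,\tilde b)$ reachable. Without reachability, the zero model would satisfy the optimality conditions trivially. The *interpolation points* $\sigma_1,\dots,\sigma_r$ of a ROM are the negatives of the eigenvalues of $\tilde A$. A ROM is *stationary* if the derivative of the squared error with respect to its matrices vanishes.

If the poles are simple, write

$$
\tilde G_1=\sum_k\frac{c_k}{s+\sigma_k},\qquad \tilde G_2=\sum_{j,k}\frac{m_{jk}}{(s_1+\sigma_j)(s_2+\sigma_k)}.
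$$

For one input, the conditions of [18, Theorem 3.1] read

$$
\begin{gathered}
(G_1-\tilde G_1)(\sigma_k)=0,\qquad (G_2-\tilde G_2)(\sigma_j,\sigma_k)=0,\\
c_k^{\mathsf T}(G_1-\tilde G_1)'(\sigma_k)+2\sum_l m_{kl}^{\mathsf T}\,\partial_1(G_2-\tilde G_2)(\sigma_k,\sigma_l)=0,
\end{gathered} \tag{2.1}
$$

for all $j,k$. They say that the error is orthogonal to every variation of the residues and poles. Hence (2.1) is equivalent to stationarity when the poles are simple.

### 2.2. Two local search problems

Running time is measured in bit operations. A task is *hard* for a class if every problem of the class reduces to it, with polynomial-time maps for instances and for solutions.

The class CLS is contained in PLS. It contains simple stochastic games, P-matrix linear complementarity, and mixed equilibria of congestion games [5]. Under cryptographic assumptions it is not solvable in polynomial time [12].

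Call $v\in[0,1]^k$ a *$\tau$-KKT point* of $f$ if, for every $i$,

$$
v_i>0\Rightarrow\partial_if(v)\le\tau,\qquad v_i<1\Rightarrow\partial_if(v)\ge-\tau.
$$

**Theorem 2.1** (Fearnley, Goldberg, Hollender and Savani [7]). *Given a rational quadratic polynomial $f$ and a rational $\tau>0$ in binary, finding a $\tau$-KKT point of $f$ is CLS-complete.*

**Theorem 2.2** (Schäffer and Yannakakis [20]). *Given a graph with integer edge weights in binary, finding a cut that cannot be increased by moving one vertex is PLS-complete.*

### 2.3. The $\mathcal H_2$ error of a Laguerre chain

Let $A$ be lower triangular, with $-1$ on the diagonal and $-2$ everywhere below it. Let $b$ be the vector of ones. For a symmetric $H\in\mathbb R^{n\times n}$, define two systems with this state equation:

$$
\mathcal G^{(1)}(H):\ y=Hx,\qquad\qquad \mathcal G^{(2)}(H):\ y=x^{\mathsf T}Hx. \tag{2.2}
$$

Put $z=(s-1)/(s+1)$. The state $x_k$, $0\le k<n$, has transfer function $z^k/(s+1)$. The map $f\mapsto\sqrt2\,f(z)/(s+1)$ is unitary from the Hardy space $H^2$ of the disc onto that of the right half-plane.

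Given a ROM, set $\zeta_j=(\sigma_j-1)/(\sigma_j+1)$ and

$$
q(z)=\prod_{j=1}^r(1-\zeta_jz)=1+\sum_{j=1}^ra_jz^j,\qquad \Theta(z)=\frac{z^rq(1/z)}{q(z)}=\sum_{k\ge0}\theta_kz^k .
$$

The *coefficient vector* $a$ ranges over the open set $\mathcal S\subset\mathbb R^r$ on which all $|\zeta_j|<1$. The function $\Theta$ is a Blaschke product with zeros $\zeta_j$.

By reachability, the reduced states span $K=\{p/q:\deg p<r\}$. Let $P$ be the orthogonal projection onto $K$. The functions $z^j\Theta$, $j\ge0$, form an orthonormal basis of $K^\perp$ [9]. In the monomial basis this gives

$$
P=\Gamma\Gamma^{\mathsf T},\quad \Gamma=(\theta_{i+j+1})_{i,j\ge0},\qquad \sum_k k\theta_k^2=\operatorname{tr}P=r. \tag{2.3}
$$

Let $E$ project onto the polynomials of degree less than $n$. Let $T$ be the lower triangular Toeplitz matrix with first column $\theta=(\theta_0,\dots,\theta_{n-1})^{\mathsf T}$. The leading $n\times n$ block of $P$ is

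$$
\Pi=EPE=I-TT^{\mathsf T}.
$$

Its entries are polynomials in $a$. Define

$$
J_1(a)=\operatorname{tr}(\Pi H^2),\qquad J_2(a)=\operatorname{tr}(\Pi H\Pi H).
$$

The next lemma is the usual elimination of the numerator; compare [2].

**Lemma 2.3.** *Let $d\in\{1,2\}$. The least squared error for $\mathcal G^{(d)}(H)$ among ROMs with coefficient vector $a$ is*

$$
e_d(a)=2^{-d}\big(\|H\|_F^2-J_d(a)\big).
$$

*A ROM is stationary if and only if it attains $e_d(a)$ and $\nabla J_d(a)=0$. It is locally optimal if and only if it attains $e_d(a)$ and $a$ is a local maximizer of $J_d$.*

*Proof.* Put $(\tilde A,\tilde b)$ in companion form. The squared error is then a strictly convex quadratic function of the output matrices. Its minimizer depends smoothly on $a$, and is obtained by applying $P$ to $G_1$ and $P\otimes P$ to $G_2$. The squared norm of this projection is $\frac12\|PH\|_F^2$ for $d=1$ and $\frac14\|PHP\|_F^2$ for $d=2$. The assertions follow from the Pythagorean theorem and the chain rule. ∎

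## 3. Prescribing the stationary points of the $\mathcal H_2$ error

### 3.1. An embedding theorem

**Definition 3.1.** Let $\phi$ be a rational quartic polynomial on $\mathbb R^N$ with $\phi(0)=0$, and let $L\ge1$ be an integer. A point $\xi$ is *almost critical* if $\|\nabla\phi(\xi)\|_\infty\le2^{-L}$. It is *almost minimal* if, in addition, $w^{\mathsf T}\nabla^2\phi(\xi)w\ge-2^{-L}\|w\|_\infty^2$ for all $w$. The pair $(\phi,L)$ is *admissible* if:

1. the quartic part of $\phi$ is $\sum_{i\le j}c_{ij}\xi_i^2\xi_j^2$, with $c_{ij}\ge0$ and $c_{ii}\ge2^{-L}$;
2. $\|\phi\|_1\le2^L$;
3. every almost critical point lies in $[-2,2]^N$.

For an admissible pair, put $h=3(N+1)^3$ and $r=100(h+L)$, so that $r\ge2500$. Let $n\ge40r$ be any integer, and set

$$
t=r^{-12},\qquad \rho=t^5,\qquad \varepsilon=\rho^r,\qquad \delta=\rho^n. \tag{3.1}
$$

The constants have not been optimized.

**Theorem 3.2.** *Let $(\phi,L)$ be admissible, with $r$, $n$ and $\delta$ as above. In time polynomial in $n$ and the size of $\phi$, one can construct a rational symmetric $H$ with $\|H-I\|\le2^{-n}$, and a rational linear map $a\mapsto\xi(a)\in\mathbb R^N$, such that the following hold for $d=1$ and $d=2$.*

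*(a) The system $\mathcal G^{(d)}(H)$ has a locally optimal ROM of order $r$.*

*(b) For every stationary ROM of order $r$, the point $\xi(a)$ is almost critical. For every locally optimal one, it is almost minimal.*

*(c) Every stationary ROM of order $r$ has simple poles. From its interpolation points, each given to within $r^{-64}$, one can compute every entry of $\xi(a)$ to within $1/100$ in polynomial time.*

*(d) If $\max_j|\zeta_j|\le1-2^{-n}$ and $\|\nabla J_d(a)\|_\infty\le\delta^2$, then $\xi(a)$ is almost critical.*

*Overview of the proof.* For $H=I$, moving all $\zeta_j$ radially toward the origin strictly reduces the error unless $a=0$. There is therefore only one stationary model, and the error is extremely flat around it because $n$ is much larger than $r$. A perturbation of size $\delta$ cannot create stationary points outside this flat region. Appendix A proves this, including near the stability boundary. Inside the region the perturbation dominates, and we choose it to reproduce a small copy of $\phi$. The construction follows, and Appendix B completes the proof.

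### 3.2. Construction of the output matrix

Let $\mathcal I=\{i_0,\dots,i_N\}$, where $i_k=r-k-2(N+1)k^2$. Let $\mathcal J=\{1,\dots,r\}\setminus\mathcal I$. Then $\mathcal I\subset(r-h,r]$, so any sum of two elements of $\mathcal I$ exceeds $r$. The sum $i_k+i_l$ determines $k+l$ and $k^2+l^2$, and hence the pair $\{k,l\}$. Thus $\mathcal I$ is a Sidon set.

Define

$$
\xi_0(a)=\rho^{-r}a_r,\qquad \xi_k(a)=r\rho^{-i_k}a_{i_k}\quad(1\le k\le N),
$$

and $\xi=(\xi_1,\dots,\xi_N)$. Define polynomials $\psi$ and $F$ by

$$
\psi(a_{\mathcal I}/\varepsilon)=2^{-L-3}\big[\xi_0^4-4\xi_0+\phi(\xi)\big],\qquad F(a)=\sum_{j\in\mathcal J}a_j^2+\varepsilon^4\psi(a_{\mathcal I}/\varepsilon).
$$

Each $\xi_k$ equals $a_{i_k}/\varepsilon$ times a factor in $[\rho^h,1]$. Hence $\|\psi\|_1\le1$. The quartic part of $\psi$ has the form in Definition 3.1, with diagonal coefficients at least $2^{-2L-3}\rho^{4h}\ge\varepsilon^{1/25}$.

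Every term of $F$ is a coefficient times a product of two monomials from the left column below. The moduli of these coefficients sum to at most $r$.

| Monomial | Linear form in $\theta$ |
|---|---|
| $a_j$, $j\in\mathcal J$ | $\frac12(\theta_{r-j}-\theta_{r+j})$ |
| $\varepsilon a_i$, $i\in\mathcal I$ | $\frac\varepsilon2(\theta_{r-i}-\theta_{r+i})$ |
| $a_i^2$, $i\in\mathcal I$ | $\theta_{r+2i}$ |
| $a_ia_{i'}$, $i\ne i'$ in $\mathcal I$ | $\frac12\theta_{r+i+i'}$ |
| $\varepsilon^2$ | $\varepsilon^2\theta_r$ |

Replace each monomial by its linear form. The result is a quadratic form $\theta^{\mathsf T}Z\theta$, with $Z$ symmetric and $\|Z\|_F\le r$. Let $S$ be the $n\times n$ downward shift, and put

$$
X=Z-S^{\mathsf T}ZS,\qquad H=I+\delta X .
$$

Then $\|X\|_F\le2r$, so $\|H-I\|\le2^{-n}$. All these numbers have polynomial bit length.

The columns of $T$ are the vectors $S^k\theta$. A telescoping sum therefore gives $\operatorname{tr}(XTT^{\mathsf T})=\theta^{\mathsf T}Z\theta$. With $\beta_d=r-\operatorname{tr}\Pi^d$, we obtain

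$$
-J_d=\text{const}+\beta_d+2\delta\big(\theta^{\mathsf T}Z\theta+R_d\big), \tag{3.2}
$$

where

$$
R_1=-\tfrac\delta2\operatorname{tr}(X^2\Pi),\qquad R_2=\operatorname{tr}\big(X(\Pi-\Pi^2)\big)-\tfrac\delta2\operatorname{tr}(X\Pi X\Pi).
$$

## 4. The complexity of satisfying the optimality conditions

### 4.1. Removing box constraints

Theorem 2.1 concerns a constrained problem, whereas Theorem 3.2 needs an unconstrained polynomial. Squared slack variables would create spurious critical points. Instead we build the walls of the box from a rational approximation of the absolute value. Such approximations go back to Newman [17], and we use the trapezoidal-rule construction; see [21]. Each partial fraction is produced by an auxiliary variable in which the polynomial is strictly convex.

**Proposition 4.1.** *Let $f$ be a rational quadratic polynomial with $f(0)=0$ and $\|f\|_1\le\frac12$. Let $\gamma=2^{-\ell}$ for an integer $\ell\ge7$. In time polynomial in $\ell$ and the size of $f$, one can construct an admissible pair $(\phi,L)$, with $L$ polynomially bounded, such that the following hold.*

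*(a) From an almost critical point of $\phi$, given entrywise to within $1/100$, one can compute a $4\gamma$-KKT point of $f$ in polynomial time.*

*(b) If that point of $\phi$ is almost minimal and $\partial_i^2f<-30\gamma$ for all $i$, then the computed KKT point is a vertex of the box.*

The proof is in Appendix C.

### 4.2. Hardness of stationarity and of local optimality

**Theorem 4.2.** *Fix $\alpha>0$ and $d\in\{1,2\}$. The input consists of an order $r$ and a system $\mathcal G^{(d)}(H)$ of order $n\ge40r$, with $H$ rational and symmetric and $\|H-I\|\le2^{-n}$.*

*(i) It is CLS-hard to compute, each to within $n^{-\alpha}$, the interpolation points of some stationary ROM of order $r$.*

*(ii) Given also $\tau>0$ in binary, it is CLS-hard to compute a coefficient vector with $\max_j|\zeta_j|\le1-2^{-n}$ and $\|\nabla e_d(a)\|_\infty\le\tau$.*

*(iii) It is PLS-hard to compute, each to within $n^{-\alpha}$, the interpolation points of some locally optimal ROM of order $r$.*

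*These statements hold on instances for which the requested object exists and every stationary ROM of order $r$ has simple poles. In particular, "stationary" in (i) may be replaced by "satisfying (2.1)".*

*Proof.* Take an instance of Theorem 2.1. Remove the constant term, and rescale the polynomial and the tolerance so that $\|f\|_1\le\frac12$. Choose $\ell\ge7$, of polynomial size, so that $4\gamma$ is at most the tolerance. Apply Proposition 4.1, and then Theorem 3.2 with

$$
n=\max\{40r,\ r^{\lceil64/\alpha\rceil}\}.
$$

This takes polynomial time, and $n^{-\alpha}\le r^{-64}$.

By Theorem 3.2(b) and (c), an answer to (i) gives an almost critical point of $\phi$ to within $1/100$. By Theorem 3.2(d), an answer to (ii) with $\tau=\delta^2/4$ gives such a point exactly. In both cases Proposition 4.1(a) solves the original instance. Solutions exist by Theorem 3.2(a), and Appendix A shows that they have the margin required in (ii).

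For (iii), take a graph with integer weights $\omega_{ij}$ and put

$$
f(v)=\frac1\Lambda\Big[-\sum_{i<j}\omega_{ij}(v_i+v_j-2v_iv_j)+\frac14\sum_iv_i(1-v_i)\Big].
$$

Choose the integer $\Lambda$ so that $\|f\|_1\le\frac12$, and choose $\gamma<1/(100\Lambda)$. Then $\partial_i^2f=-1/(2\Lambda)<-30\gamma$.

By Theorem 3.2 and Proposition 4.1(b), an answer to (iii) yields a $4\gamma$-KKT point with entries in $\{0,1\}$, that is, a cut. Suppose that moving vertex $i$ increases this cut by $g_i$. The derivative of $\Lambda f$ in the direction of that move is $\frac14-g_i$. The KKT condition gives $g_i\le\frac14+4\gamma\Lambda<1$. Since $g_i$ is an integer, $g_i\le0$. Theorem 2.2 completes the proof. ∎

### 4.3. Consequences and scope

A stable, reachable fixed point of LQO-IRKA with simple poles satisfies (2.1) [18]. Suppose that CLS is not solvable in polynomial time. Then no choice of initialization, damping or restarts makes the iteration approach such a fixed point to within $n^{-\alpha}$ in polynomial time on all systems. The same holds for Newton, trust-region and homotopy methods. The obstruction is already present with one input and one positive definite quadratic output.

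The case $d=1$ gives the same conclusion for classical IRKA with many outputs. By transposition, it also holds for LTI reduction with many inputs and one output, with observability in place of reachability.

**Remark 4.3.** The theorem is consistent with asymptotic convergence results for descent methods. It is also consistent with bounds on the gradient that cost time polynomial in $1/\tau$. Part (ii) excludes a cost polynomial in the input size and $\log(1/\tau)$. Part (i) shows that the difficulty already affects the first $O(\log n)$ digits of the interpolation points.

**Remark 4.4.** These are worst-case results. The order $r$ grows with the instance, and the constructed systems are poorly reducible: their optimal relative error is close to $\sqrt{1-r/n}$. The scales in (3.1) are far beyond floating-point precision, so we report no numerical experiments. The construction uses an output matrix or quadratic form of full rank, and it does not cover one input with one linear output.

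## 5. Conclusion

Replacing global $\mathcal H_2$ optimality by the interpolatory first-order conditions does not remove the worst-case difficulty of model reduction. For single-input systems with one quadratic output or many linear outputs, and with the order part of the input, locating any stable, reachable stationary ROM is CLS-hard. Locating a locally optimal one is PLS-hard. Unless CLS is solvable in polynomial time, a polynomial-time convergence theory for IRKA or LQO-IRKA must therefore restrict the class of systems or the order. The main question left open is whether the same holds for the scalar linear problem of Meier and Luenberger.

## Appendix A. Global localization of the stationary points

Let $\mathcal D=\sum_jja_j\,\partial/\partial a_j$. This operator is the derivative at $\tau=0$ along the dilation $a_j\mapsto e^{j\tau}a_j$, which multiplies every $\zeta_j$ by $e^\tau$.

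**Lemma A.1.** *On $\mathcal S$ one has $\mathcal D\beta_d\ge0$. If $a\in\mathcal S$ and $\mathcal DJ_d(a)\ge-\delta$, then every zero $\zeta$ of $\Theta$ satisfies*

$$
|\zeta|\le t/r\qquad\text{or}\qquad 1-|\zeta|^2\le4^{-n}. \tag{A.1}
$$

*Proof. Step 1: monotonicity.* Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $PEP$ on $K$. They lie in $(0,1]$, because a nonzero element of $K$ vanishes to order less than $r$ at the origin. They are also the nonzero eigenvalues of $\Pi$.

The numbers $\kappa_l=1/\mu_l-1$ are the min–max values of $\|(I-E)f\|^2/\|Ef\|^2$ on $K$. Dilation replaces $K$ by $\{f(e^\tau z):f\in K\}$. For $\tau<0$, it multiplies the numerator by at most $e^{2n\tau}$ and the denominator by at least $e^{2(n-1)\tau}$. Hence $\kappa_l(\tau)\le e^{2\tau}\kappa_l$. Since $\beta_d=r-\sum_l(1+\kappa_l)^{-d}$, letting $\tau\uparrow0$ and using the Cauchy–Schwarz inequality gives

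$$
\mathcal D\beta_d\ge2d\sum_l\mu_l^d(1-\mu_l)\ge\frac{2\omega^2}r, \tag{A.2}
$$

where $\omega=\sum_l\mu_l(1-\mu_l)=\|(I-P)EP\|_F^2$.

*Step 2: the zeros.* The unit vector $k_\zeta=\sqrt{1-|\zeta|^2}/(1-\zeta z)$ lies in the complexification of $K$. Put $c_j=\sum_{m<n-j}\theta_m\zeta^{m+j}$. Expanding in the basis $z^j\Theta$ of $K^\perp$ yields

$$
(1-|\zeta|^2)\sum_j|c_j|^2=\|(I-P)Ek_\zeta\|^2\le\omega .
$$

For $0\le j<n$ we have $\zeta c_j-c_{j+1}=\theta_{n-1-j}\zeta^n$. Also, $\sum_{m<n}\theta_m^2\ge1-r/n\ge\frac12$ by (2.3). Therefore

$$
|\zeta|^{2n}(1-|\zeta|^2)\le8\omega. \tag{A.3}
$$

*Step 3: the perturbation.* The dilation derivative of a Blaschke factor $(z-\zeta)/(1-\bar\zeta z)$ is $(\bar\zeta z^2-\zeta)/(1-\bar\zeta z)^2$. The moduli of its first $n$ Taylor coefficients sum to at most $n(n+1)$. The Toeplitz matrices of the other factors are contractions. Thus $\|\mathcal DT\|\le rn(n+1)$, and $\|\mathcal D\Pi\|_F\le n^4$.

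Both $\|H^2-I\|_F$ and $\|H\Pi H-\Pi\|_F$ are at most $6r\delta$. It follows that $|\mathcal D(J_d+\beta_d)|\le12rn^4\delta$. The hypothesis now gives $\mathcal D\beta_d\le n^5\delta$. By (A.2) and (A.3),

$$
|\zeta|^{2n}(1-|\zeta|^2)\le n^3\rho^{n/2}.
$$

If $|\zeta|^2\le\frac12$, this implies $|\zeta|\le2\rho^{1/4}\le t/r$. Otherwise it implies $1-|\zeta|^2\le2^nn^3\rho^{n/2}\le4^{-n}$. ∎

**Lemma A.2.** *If $a\in\mathcal S$ and $\nabla J_d(a)=0$, then all $|\zeta_j|\le t/r$.*

*Proof.* Suppose not. By Lemma A.1, we can factor $\Theta=\pm\Theta_1\Theta_2$ into real Blaschke products, where $\Theta_1$ has the small zeros and $\Theta_2$ has those near the circle. Let $r_1=\deg\Theta_1$. Choose the signs so that $\|\Theta_1-z^{r_1}\|_1\le4t/(1-2t)\le\frac12$ and $\Theta_2(0)>0$. Then

$$
0<\kappa:=1-\Theta_2(0)^2\le r4^{-n}.
$$

Let $T_i$ be the $n\times n$ Toeplitz matrix of $\Theta_i$, and let $\Pi_i=I-T_iT_i^{\mathsf T}$. The Taylor coefficients $c_k$ of a function bounded by one in the disc satisfy F. Wiener's inequality $|c_k|\le1-|c_0|^2$ for $k\ge1$. Hence $\|T_2-I\|\le n\kappa$.

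Write $\Pi=\Pi_1+\Delta$, where $\Delta=T_1\Pi_2T_1^{\mathsf T}=UU^{\mathsf T}$ and $U=T_1\Pi_2^{1/2}$. The diagonal entries of $\Pi_2$ are at most $\kappa$, and the first equals $\kappa$. Row $r_1$ of $T_1$, counted from zero, is within $\frac12$ of the first unit vector in the $\ell^1$ norm. The triangle inequality therefore gives $\|U\|_F\ge\frac12\sqrt\kappa$.

Now replace $\Theta_2$ by its Frostman shift $(\Theta_2-\tau)/(1-\tau\Theta_2)$. This is a real Blaschke product of the same degree, so it defines a smooth curve in $\mathcal S$. At $\tau=0$ we have $\dot T_2=T_2^2-I$. Since $T_1$ and $T_2$ commute,

$$
\dot\Pi=T_2\Delta+\Delta T_2^{\mathsf T}.
$$

Put $V=H$ if $d=1$, and $V=\Pi^{1/2}H$ if $d=2$. Then $\|V\|\le2$, and

$$
\dot J_d=2d\,\langle VT_2U,VU\rangle_F\ge2d\,\|VU\|_F\big(\|VU\|_F-2n\kappa\|U\|_F\big).
$$

For $d=1$, $\|VU\|_F\ge\frac12\|U\|_F$. For $d=2$, the relations $\Pi\succeq\Delta$ and $H\succeq\frac12I$ give

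$$
\|VU\|_F^2\ge\operatorname{tr}(\Delta H\Delta H)\ge\frac{\|U\|_F^4}{4n}.
$$

In both cases $\|VU\|_F\ge\frac14\sqrt{\kappa/n}\,\|U\|_F>2n\kappa\|U\|_F$. Thus $\dot J_d>0$, a contradiction. ∎

## Appendix B. Proof of Theorem 3.2

Write $\mathcal U(\tau)=\{a\in\mathbb C^r:|a_j|\le\tau^j\text{ for all }j\}$. If all $|\zeta_j|\le t/r$, then $|a_j|\le\binom rj(t/r)^j\le t^j$, so $a\in\mathcal U(t)$.

**Step 1: existence.** On the real box $|a_j|\le4^{-j}$, all $|\zeta_j|\le\frac12$. This box is invariant under dilations with $\tau<0$. A maximizer of $J_d$ on it therefore has $\mathcal DJ_d\ge0$. By Lemma A.1 it lies in $\mathcal U(t)$, and hence in the interior of the box. Lemma 2.3 now gives (a).

**Step 2: the tail is negligible.** Let $a\in\mathcal U(\tau)$ be complex, with $\tau\le\frac18$. On the annulus $1\le|z|\le1/(4\tau)$, both $q(z)$ and $q(1/z)$ are within $\frac13$ of one. Hence $|\theta_k|\le2(4\tau)^{k-r}$ and $\|\Gamma\|\le2$. Consequently,

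$$
\|(I-E)\Gamma\|_F^2=\sum_{k>n}(k-n)|\theta_k|^2\le2(4\tau)^{2(n-r)}.
$$

The identities $P=\Gamma\Gamma^{\mathsf T}$, $P^2=P$ and $\operatorname{tr}P=r$ extend analytically from real $a$. In particular, $\|\Pi\|\le4$ and $\Pi-\Pi^2=EP(I-E)PE$. Writing $\|\cdot\|_*$ for the nuclear norm, we find

$$
\|\Pi-\Pi^2\|_*\le8(4\tau)^{2(n-r)},\qquad |\beta_d|\le10(4\tau)^{2(n-r)}. \tag{B.1}
$$

Since $n\ge40r$, on $\mathcal U(2t)$ this gives

$$
|R_d|\le16r(8t)^{2(n-r)}+32r^2\delta\le\varepsilon^6.
$$

**Step 3: the quadratic form reproduces $F$.** Put

$$
s_0=\max\{\varepsilon,\|a_{\mathcal I}\|_\infty\},\qquad s=\max\{s_0,\|a_{\mathcal J}\|_\infty^{1/2}\}.
$$

On $\mathcal U(2t)$ we have $5r^3s\le1$. With $a_\pm(z)=\sum_ja_jz^{\pm j}$,

$$
z^{-r}\Theta=1+a_--a_+-a_+a_-+a_+^2+\frac{(a_--a_+)a_+^2}{1+a_+}.
$$

The last term has $\|\cdot\|_1$ at most $4r^3s^3$. Three observations handle the other terms.

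- The product $a_+a_-$ is symmetric and has no powers above $z^r$. It contributes only to the last row of the table in Section 3.2.
- For $j\le r$, every product in the coefficient of $z^j$ in $a_+^2$ has a factor indexed by $\mathcal J$. These products total at most $rs^3$.
- For $i,i'\in\mathcal I$, the same holds for the coefficient of $z^{i+i'}$, apart from the products $a_ia_{i'}$. This is the Sidon property.

Each linear form in the table therefore differs from its monomial by at most $5r^3s^3\le s^2$. Each monomial has modulus at most $s^2$. A product of two forms thus differs from the product of the monomials by at most $15r^3s^5$.

Setting $R=\theta^{\mathsf T}Z\theta+R_d-F$, equation (3.2) becomes

$$
-J_d=\text{const}+\beta_d+2\delta(F+R),\qquad |R|\le16r^4s^5\ \text{ on }\mathcal U(2t). \tag{B.2}
$$

**Step 4: localization at scale $\varepsilon$.** From now on, let $a$ be a critical point of $J_d$ or satisfy the hypotheses of (d). In either case,

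$$
|\mathcal DJ_d(a)|\le r2^r\delta^2\le\delta\varepsilon^5.
$$

Moreover $a\in\mathcal U(t)$. For a critical point this is Lemma A.2. Under (d) it follows from Lemma A.1, because the margin excludes the second alternative in (A.1). As $\mathcal D\beta_d\ge0$, (B.2) gives $\mathcal D(F+R)\le\varepsilon^5/2$.

The complex dilation $a_j\mapsto w^ja_j$ with $|w-1|\le1/(2r)$ stays in $\mathcal U(2t)$ and at most doubles $s$. Cauchy's estimate and $\|a_{\mathcal J}\|_\infty^{1/2}\le r^{-6}$ give

$$
|\mathcal DR|\le1024r^5s^5\le\tfrac12r^6s_0^5+\|a_{\mathcal J}\|_\infty^2.
$$

The operator $\mathcal D$ multiplies a monomial of degree $k\ge1$ by an integer between $1$ and $kr$. The quartic terms of $\psi$ are nonnegative, so

$$
\mathcal DF\ge2\|a_{\mathcal J}\|_\infty^2+\varepsilon^{1/25}\|a_{\mathcal I}\|_\infty^4-3r\varepsilon s_0^3.
$$

Combining these estimates,

$$
\|a_{\mathcal J}\|_\infty^2+\varepsilon^{1/25}\|a_{\mathcal I}\|_\infty^4\le3r\varepsilon s_0^3+r^6s_0^5. \tag{B.3}
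$$

Every index in $\mathcal I$ exceeds $r/2$. Hence $s_0\le t^{r/2}=\varepsilon^{1/10}$, and so $r^6s_0\le\frac12\varepsilon^{1/25}$. Inequality (B.3) first gives $s_0\le6r\varepsilon^{24/25}$, and then $\|a_{\mathcal J}\|_\infty^2\le4rs_0^4$. Since $\varepsilon^{-1/100}\ge r^{60}$, we conclude that

$$
s\le\varepsilon^{0.95}. \tag{B.4}
$$

**Step 5: derivatives.** Let $w$ be a real vector supported on $\mathcal I$, with $\|w\|_\infty\le1$. Consider the points $a+\tau w$ with complex $|\tau|\le\varepsilon^{0.95}$. They lie in $\mathcal U(2\rho^{0.95})$ and have $s\le2\varepsilon^{0.95}$.

At these points, (B.1) gives $|\beta_d|/\delta\le\rho^{0.8n-1.8r}\le\varepsilon^{30}$. Together with (B.2),

$$
|R+\beta_d/(2\delta)|\le\tfrac14r^5\varepsilon^{4.75}.
$$

By Cauchy's estimates, the first and second derivatives of this function along $w$ are at most $\frac14r^5\varepsilon^{3.8}$ and $\frac12r^5\varepsilon^{2.85}$. It follows that

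$$
\|\nabla\psi(a_{\mathcal I}/\varepsilon)\|_\infty\le r^5\varepsilon^{0.8}.
$$

At a local maximizer of $J_d$, we also obtain $w^{\mathsf T}\nabla^2\psi\,w\ge-r^5\varepsilon^{0.85}$.

Passing from $\psi$ to $\xi_0^4-4\xi_0+\phi(\xi)$ multiplies these bounds by at most $2^{L+3}\rho^{-2h}\le\varepsilon^{-1/25}$. The resulting tolerances are below $\varepsilon^{1/2}\le2^{-L}$. This proves (b) and (d). It also gives $|\xi_0-1|\le\varepsilon^{1/2}$.

**Step 6: reading the poles.** The numbers $w_j=\zeta_j/\rho$ are the roots of

$$
\chi(w)=w^r+\sum_j\rho^{-j}a_jw^{r-j}=w^r+1+g(w).
$$

By (B.4) and admissibility,

$$
\|g\|_1\le\varepsilon^{1/2}+2N/r+r\varepsilon^{0.9}\le\tfrac1{10}.
$$

Every root therefore satisfies $\frac9{10}\le|w_j|^r\le\frac{10}9$. Hence $|w_j\chi'(w_j)|\ge\frac9{10}r-\frac19r>0$, and the roots are simple.

An error of $r^{-64}$ in $\sigma_j$ produces an error of at most $r^{-4}$ in $w_j$. On the circle $|w|=1+2/r$, we have $|\chi|\le10$ and $|w-w_j|\ge1/r$. The monic polynomial with the approximate roots thus differs from $\chi$ on this circle by at most

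$$
10\big((1+r^{-3})^r-1\big)\le20r^{-2}.
$$

The same bound holds for each coefficient. Taking real parts recovers each $\xi_k$ to within $20/r\le1/100$, which proves (c). ∎

## Appendix C. Proof of Proposition 4.1

Put $m=3\ell\ge21$, so that $2^{-m}=\gamma^3$. Let $\nu=2^{-30m}$, and let $c_k=(1+1/m)^k$. For $|k|\le4m^2$ we have $c_k\ge2^{-6m}$.

**Step 1: a rational sign function.** Define

$$
g(u)=\frac{2u}{(1+u^2)^2},\qquad Q(v)=\sum_{|k|\le4m^2}g(v/c_k),\qquad Q_0=\frac{\pi}{2\log(1+1/m)}\in[m,\pi m].
$$

The function $Q$ is odd. We claim that

$$
\begin{aligned}
0\le Q(v)&\le Q_0+\gamma^3&&\text{for real }v\ge0,\\
|Q(v)-Q_0|&\le2\gamma^3&&\text{for }\gamma^3\le|v|\le\gamma^{-3},\ |\arg v|\le\pi/8.
\end{aligned} \tag{C.1}
$$

For $|\arg u|\le\pi/4$ we have $|g(u)|\le2g(|u|)$. The Fourier transform of $y\mapsto g(e^y)$ equals $\pi/2$ at zero. By a contour shift, it is at most $\pi e^{-\pi|\omega|/4}$ at frequency $\omega$. Poisson summation then shows that, for $|\arg v|\le\pi/8$, the sum over all $k\in\mathbb Z$ differs from $Q_0$ by at most

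$$
4\pi m\sum_{l\ge1}e^{-\pi^2lm/4}\le2^{-m}.
$$

The omitted terms are positive for $v>0$. For $2^{-m}\le|v|\le2^m$, the bound $|g(u)|\le4\min\{|u|,|u|^{-1}\}$ shows that they total at most $8m2^{-3m}\le2^{-m}$. This proves (C.1).

**Step 2: the polynomial.** For each variable $v_i$ of $f$, each endpoint $e\in\{0,1\}$ and each $|k|\le4m^2$, introduce a variable $w_{iek}$. Put $u_{iek}=(v_i-e)/c_k$, and define

$$
\phi(v,w)=f(v)+\gamma^2\sum_iv_i^4+\sum_{i,e,k}\Big\{\frac{c_k}\gamma\big[(1+u_{iek}^2)w_{iek}^2-2w_{iek}\big]+\nu w_{iek}^4\Big\}.
$$

Let $L$ be the least integer with $2^L\ge\max\{\nu^{-1},\|\phi\|_1\}$. Conditions 1 and 2 of Definition 3.1 hold, and the construction has polynomial size.

Let $(v,w)$ be almost critical, and put $w^*_{iek}=1/(1+u_{iek}^2)$. As a function of $w_{iek}$, the derivative $\partial\phi/\partial w_{iek}$ has slope at least $2c_k/(\gamma w_{iek}^*)$. Its value at $w^*_{iek}$ lies in $[0,4\nu]$. Hence

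$$
|w_{iek}-w^*_{iek}|\le2^{-24m}w^*_{iek}. \tag{C.2}
$$

Since $2u_{iek}(w^*_{iek})^2=g(u_{iek})$, the equation for $v_i$, together with (C.1) and (C.2), gives

$$
|\partial_if(v)+W(v_i)+4\gamma^2v_i^3|\le\gamma^2,\qquad W(v):=\frac{Q(v)+Q(v-1)}\gamma. \tag{C.3}
$$

**Step 3: confinement to the box.** Let $v_i$ be a coordinate farthest from $[0,1]$, at distance $D$. Suppose that $D>\gamma^2$. We have $|\partial_if|\le1+D$, and $W(v_i)$ has the sign of $v_i$. Thus (C.3) gives

$$
|W(v_i)|+4\gamma^2|v_i|^3\le2+D.
$$

If $D\le1/\gamma$, this contradicts the bound $|W(v_i)|\ge3/\gamma$ from (C.1). If $D>1/\gamma$, it contradicts $4\gamma^2|v_i|^3\ge4D$. Therefore all $v_i\in[-\gamma^2,1+\gamma^2]$. With (C.2), this proves condition 3, so $(\phi,L)$ is admissible.

On this interval, (C.1) shows that $W\ge-3\gamma^2$ to the right of $\gamma^2$, and that $W\le3\gamma^2$ to the left of $1-\gamma^2$. By (C.3),

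$$
v_i\ge\gamma^2\Rightarrow\partial_if(v)\le\gamma,\qquad v_i\le1-\gamma^2\Rightarrow\partial_if(v)\ge-\gamma. \tag{C.4}
$$

**Step 4: decoding.** Fix $k$ with $\gamma\le c_k\le2\gamma$. Call $(i,e)$ *marked* if the given approximation of $w_{iek}$ is at least $\frac12$. That approximation is within $1/50$ of $w^*_{iek}$. Hence a marked pair has $|v_i-e|\le3\gamma$, and an unmarked pair has $|v_i-e|\ge\gamma/2$.

Use linear programming to find $\hat v$ in the unit box such that:

- $\hat v_i=e$ whenever $(i,e)$ is marked;
- $\partial_if(\hat v)\le4\gamma$ whenever $(i,0)$ is unmarked;
- $\partial_if(\hat v)\ge-4\gamma$ whenever $(i,1)$ is unmarked.

To see that this program is feasible, move the marked coordinates of $v$ to their endpoints. The resulting point lies in the box. Each partial derivative changes by at most $3\gamma$, so (C.4) gives the required inequalities. Every feasible point is a $4\gamma$-KKT point, which proves (a).

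**Step 5: almost minimal points.** Assume the hypotheses of (b). Suppose that for some $i$ neither $(i,0)$ nor $(i,1)$ is marked. Then $v_i\in[\gamma/2,1-\gamma/2]$. Applying Cauchy's estimate to (C.1) on discs of radius $\gamma/6$ gives $|W'(v_i)|\le24\gamma$.

Consider the direction with $\dot v_i=1$ and $\dot w_{iek}=\partial w^*_{iek}/\partial v_i$ for all $e,k$, with all other entries zero. Its entries are at most $2^{6m}$ in modulus. If the terms containing $\nu$ are omitted, the $w$-gradient vanishes along $w=w^*(v)$. The Hessian form at $(v,w^*)$ in this direction then equals

$$
\partial_i^2f+12\gamma^2v_i^2+W'(v_i)<-5\gamma.
$$

At most $2^m$ summands of the last sum in $\phi$ are involved. Their third derivatives are bounded by $2^{7m}$ when all variables lie in $[-2,2]$. By (C.2), replacing $w^*$ by $w$ changes the form by at most $4\cdot2^{-4m}$. Restoring the terms containing $\nu$ changes it by at most $48\cdot2^{-17m}$.

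The Hessian form of $\phi$ at $(v,w)$ is therefore below $-4\gamma$. Almost minimality requires it to be at least $-2^{12m}\nu=-2^{-18m}$, a contradiction. Hence every coordinate has a marked endpoint, and $\hat v$ is a vertex. ∎
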